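\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\begin{document}

\title{Short Proofs of the Moment and Density Formulas\\ for Transmission Eigenvalues in Chaotic Cavities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two formulas of Vivo and Vivo for a chaotic cavity with ideal leads and arbitrary channel numbers $(N_1,N_2)$. Their moment formula, for $\beta=2$ and all real $m>-|N_1-N_2|-1$, is obtained from the joint density by Lagrange interpolation and one partial fraction expansion. The proof needs no determinant, no Selberg-type integral and no prior knowledge of Jacobi polynomials. We then prove their hypergeometric formula for the density and all correlation functions, for even $\beta$, without assuming Kaneko's integral. This takes one integration by parts, a raising operator due to Chen and Sahi, and three standard properties of Jack polynomials.
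\end{abstract}

\section{Introduction}

Transport through a chaotic cavity attached to two ideal leads, with $N_1$ and $N_2$ open channels, is governed by $N=\min(N_1,N_2)$ transmission eigenvalues $\lambda_i\in[0,1]$. In natural units the conductance is $\sum_i\lambda_i$ and the shot noise is $\sum_i\lambda_i(1-\lambda_i)$. Random Matrix Theory assigns to these eigenvalues the joint probability density (jpd) \cite{beenakker,forrcond,fyodorov}
\begin{equation}\label{jpd}
P_\beta(\lambda_1,\ldots,\lambda_N)=\frac{1}{Z_N(\nu)}\,|\Delta(\lambda_1,\ldots,\lambda_N)|^\beta\prod_{i=1}^N\lambda_i^{\nu},
\qquad \nu=\frac\beta2(\mu+1)-1 .
\end{equation}
Here $\mu=|N_1-N_2|$, $\Delta=\prod_{i<j}(\lambda_i-\lambda_j)$, $\beta$ is the Dyson index and $Z_N(\nu)$ is the normalizing integral, with $Z_0=1$. Averages over \eqref{jpd} are written $\langle\cdot\rangle$. The correlation functions are
\begin{equation}\label{corr}
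\rho_\beta^{(q)}(\lambda_1,\ldots,\lambda_q)=\frac{N!}{(N-q)!}\int_{[0,1]^{N-q}}P_\beta\;d\lambda_{q+1}\cdots d\lambda_N ,
\end{equation}
the average density is $\rho_\beta=\rho_\beta^{(1)}$, and its moments are
\begin{equation}
M_m=\Big\langle\sum_{i=1}^N\lambda_i^m\Big\rangle=\int_0^1x^m\rho_\beta(x)\,dx .
\end{equation}

Vivo and Vivo \cite{vivo}, who write $\langle\lambda_1^m\rangle$ for $M_m$, established two results for all $N_1,N_2\geq1$:
\begin{enumerate}
\item \emph{For $\beta=2$ and every real $m>-\mu-1$,}
\begin{equation}\label{moments}
M_m=\sum_{n=0}^{N-1}(2n+\mu+1)\sum_{k,\ell=0}^n\frac{g_n(k)\,g_n(\ell)}{\mu+m+k+\ell+1},
\end{equation}
\emph{where, with $(z)_n=z(z+1)\cdots(z+n-1)$,}
\begin{equation}\label{g}
g_n(k)=(-1)^k\binom nk\binom{n+\mu+k}{\mu+k}=\frac{(-1)^k(\mu+k+1)_n}{k!\,(n-k)!}.
\end{equation}
\item \emph{For every even integer $\beta\geq2$ and $1\leq q\leq N$,}
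\begin{align}\label{hyper}
\rho_\beta^{(q)}(\lambda_1,\ldots,\lambda_q)={}&\frac{N!}{(N-q)!}\,\frac{Z_{N-q}(\nu+\beta q)}{Z_N(\nu)}\,\Delta(\lambda_1,\ldots,\lambda_q)^\beta\prod_{i=1}^q\lambda_i^\nu\nonumber\\
&\times{}_2F_1^{(\beta/2)}\Big(q-N,\ \mu+N+q;\ \mu+2q+1-\frac2\beta;\ \mathbf X\Big),
\end{align}
\emph{where $\mathbf X$ is the diagonal matrix in which each of $\lambda_1,\ldots,\lambda_q$ occurs $\beta$ times.}
\end{enumerate}
The function ${}_2F_1^{(\beta/2)}$ is defined in the Appendix. In \cite{vivo}, eq.~\eqref{hyper} is written out for $q=1$ and its extension to larger $q$ is described.

The proofs in \cite{vivo} rest on two quoted results. For \eqref{moments} it is the density of the Jacobi ensemble \cite{mehta,araujo},
\begin{equation}\label{density}
\rho_2(x)=x^\mu\sum_{n=0}^{N-1}(2n+\mu+1)\,\big[P_n^{(\mu,0)}(1-2x)\big]^2 ,
\end{equation}
and for \eqref{hyper} it is Kaneko's extension of the Selberg integral \cite{kaneko}. We assume neither. This paper has two aims:
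\begin{itemize}
\item to prove \eqref{moments}, together with \eqref{density}, directly from the jpd. We find what changes when one more channel is opened in each lead. The numbers $g_n(k)$ then appear as the residues of a rational function whose zeros and poles are known in advance (Section~\ref{sec:moments}).
\item to prove \eqref{hyper} from a single differential equation, which fixes the coefficients of the series one after another. No explicit Pieri coefficient, norm or special value of a Jack polynomial enters (Section~\ref{sec:hyper}).
\end{itemize}
The formulas are known, and so are several of the devices that we use. These are credited at the start of each section. What we offer is a shorter route through them.

\section{An elementary derivation of the moments}\label{sec:moments}

In this section $\beta=2$. The closest earlier derivations are the following:
\begin{enumerate}
\item Ref.~\cite{vivo} integrates \eqref{density} with a tabulated ${}_3F_2$ integral. That step can be avoided by expanding the square, so the real work lies in \eqref{density}. Its textbook proof \cite{mehta} writes $\Delta$ as a determinant of orthogonal polynomials and integrates the squared determinant. It then needs the orthogonality, the norms and the coefficients of the Jacobi polynomials.
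\item Borodin \cite{borodin} obtains the correlation kernel in the monomial basis. He uses the determinantal form of the correlations and inverts a Gram matrix by Cauchy's determinant.
\item Novaes \cite{novaes} gives a single sum for positive integer $m$, from a Schur function expansion and the Kadell--Kaneko integral. Mezzadri and Simm \cite{mezzadri} compute $M_m-M_{m+1}$ from the Christoffel--Darboux formula, the Jacobi differential equation and connection coefficients.
\end{enumerate}
The proof below has two steps. The first averages Lagrange's formula over random nodes, an idea that goes back to Ermakov and Zolotukhin in Monte Carlo integration \cite{ermakov} (see also \cite{kassel}). The second uses a partial fraction expansion familiar from M\"untz--Legendre polynomials \cite{borwein}.

Keep $\mu$ fixed and let $N$ vary. Put $K_0=0$ and, for $N\geq1$,
\begin{equation}\label{K}
K_N(x,y)=\frac{N}{Z_N(\mu)}\int_{[0,1]^{N-1}}\Delta(x,\lambda_2,\ldots,\lambda_N)\,\Delta(y,\lambda_2,\ldots,\lambda_N)\prod_{i=2}^N\lambda_i^\mu\,d\lambda_i .
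\end{equation}
This is a symmetric polynomial of degree less than $N$ in each variable, and $\rho_2(x)=x^\mu K_N(x,x)$ by definition.

\paragraph{Step 1: interpolation.}
Let $L_i(x)=\prod_{k\neq i}(x-\lambda_k)/(\lambda_i-\lambda_k)$, so that $\Delta(x,\lambda_2,\ldots,\lambda_N)=L_1(x)\,\Delta(\lambda_1,\ldots,\lambda_N)$. Rename $y$ as $\lambda_1$, then use the symmetry of the jpd and Lagrange's formula:
\begin{equation}\label{repro}
\int_0^1K_N(x,y)\,y^{\mu+j}\,dy=N\big\langle\lambda_1^jL_1(x)\big\rangle=\Big\langle\sum_{i=1}^N\lambda_i^jL_i(x)\Big\rangle=x^j,
\qquad j=0,\ldots,N-1 .
\end{equation}
The averages exist because each $L_i\Delta$ is a polynomial.

\paragraph{Step 2: one more channel.}
For a polynomial $f(y)=\sum_{k=0}^nf_ky^k$ and $s>-\mu-1$, write
\begin{equation}\label{mellin}
\hat f(s)=\int_0^1f(y)\,y^{\mu+s}\,dy=\sum_{k=0}^n\frac{f_k}{s+\mu+k+1}=\frac{Q(s)}{(s+\mu+1)_{n+1}},\qquad\deg Q\leq n .
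\end{equation}
The coefficients of $f$ are the residues of the rational function $\hat f$. For $Q(s)=(-s)_n$, the residue at $s=-\mu-k-1$ is the last expression in \eqref{g}. Thus
\begin{equation}\label{p}
p_n(y):=\sum_{k=0}^ng_n(k)\,y^k\qquad\text{has}\qquad\hat p_n(s)=\frac{(-s)_n}{(s+\mu+1)_{n+1}} .
\end{equation}
Now fix $x$ and take $f(y)=K_{n+1}(x,y)-K_n(x,y)$. By \eqref{repro}, $\hat f$ vanishes at $s=0,\ldots,n-1$. So $Q$ is a multiple of $(-s)_n$, and $f$ is a multiple of $p_n$. Since the difference is symmetric in $x$ and $y$, there is a constant $A_n$ with
\begin{equation}\label{diff}
K_{n+1}(x,y)-K_n(x,y)=A_n\,p_n(x)\,p_n(y).
\end{equation}
Integrate \eqref{diff} against $y^{\mu+n}$ and take the coefficient of $x^n$. The term $K_{n+1}$ gives $1$ by \eqref{repro}, and $K_n$ gives $0$ because its degree is less than $n$. Hence
\begin{equation}
1=A_n\,g_n(n)\,\hat p_n(n)=A_n\,\frac{(-1)^n(n+\mu+1)_n}{n!}\,\frac{(-1)^n\,n!}{(n+\mu+1)_{n+1}}=\frac{A_n}{2n+\mu+1}.
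\end{equation}
Summing \eqref{diff} over $n<N$ at $y=x$, we get
\begin{equation}\label{rho}
\rho_2(x)=\sum_{n=0}^{N-1}(2n+\mu+1)\sum_{k,\ell=0}^ng_n(k)\,g_n(\ell)\,x^{\mu+k+\ell}.
\end{equation}
Multiplying by $x^m$ and integrating over $[0,1]$ proves \eqref{moments} for every $m>-\mu-1$.\hfill$\square$

\medskip
We add some consequences and checks, none of which is needed for the proof.
\begin{enumerate}
\item The sum in \eqref{p} is the series that defines $P_n^{(\mu,0)}(1-2y)$, so \eqref{rho} is \eqref{density}. The Jacobi polynomials and their norms come out of the argument.

\item Eq.~\eqref{repro} also gives a single sum. Let $R_k(y)$ be the coefficient of $x^k$ in $K_N(x,y)$. Then $\hat R_k(j)=\delta_{jk}$ for $0\leq j,k<N$, and $(s+\mu+1)_N\hat R_k(s)$ is a polynomial of degree less than $N$. Interpolating it, as in Schechter's inversion of Cauchy matrices \cite{schechter}, gives
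\[
\hat R_k(s)=\frac{(k+\mu+1)_N}{(s+\mu+1)_N}\prod_{\substack{0\leq j<N\\ j\neq k}}\frac{s-j}{k-j}.
\]
Since $M_m=\sum_k\hat R_k(m+k)$, we have for every real $m>-\mu-1$
\begin{equation}\label{single}
M_m=\sum_{k=0}^{N-1}\frac{(\mu+k+1)_N}{(\mu+m+k+1)_N}\prod_{\substack{0\leq j<N\\ j\neq k}}\Big(1+\frac{m}{k-j}\Big).
\end{equation}
For positive integer $m$ only the terms with $k\geq N-m$ survive, and this is the formula of Novaes \cite{novaes}. With $\tilde N=N_1+N_2$, the cases $m=1,2$ give the known conductance and shot noise \cite{beenakker,savin}:
\[
M_1=\frac{N_1N_2}{\tilde N},\qquad M_1-M_2=\frac{N_1^2N_2^2}{\tilde N(\tilde N^2-1)} .
\]

\item The determinantal formula that \cite{vivo} quotes from \cite{mehta} follows from \eqref{repro} by Dyson's usual argument. Let $G_q=\det[K_N(\lambda_i,\lambda_j)]_{i,j\leq q}$. In $\int_0^1G_q\lambda_q^\mu\,d\lambda_q$, the permutations that fix $q$ give $NG_{q-1}$, and by \eqref{repro} the others give $-(q-1)G_{q-1}$. So $G_N\prod_i\lambda_i^\mu$ has total integral $N!$. It equals $N!\,P_2$, because $G_N$ is a constant multiple of $\Delta^2$. Integrating out $N-q$ variables gives $\rho_2^{(q)}=G_q\prod_{i\leq q}\lambda_i^\mu$.
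\end{enumerate}

\section{A direct derivation of the hypergeometric density and correlation functions}\label{sec:hyper}

Now let $\beta\geq2$ be even, so that $\nu$ is a non-negative integer. Put $\alpha=\beta/2$, $n=N-q$, $r=\beta q$, and consider the symmetric polynomial
\begin{equation}\label{F}
F(t_1,\ldots,t_r)=\int_{[0,1]^n}w\,\Phi\;dx,\qquad
w=\Delta(x)^\beta\prod_{i=1}^nx_i^\nu,\qquad
\Phi=\prod_{i=1}^n\prod_{k=1}^r(x_i-t_k).
\end{equation}
As observed in \cite{vivo}, this is the integral left in \eqref{corr} when the $t_k$ are the diagonal entries of $\mathbf X$. We will expand it as a hypergeometric series with parameters
\begin{equation}\label{abc}
a=-n,\qquad b=n-1+\frac{\nu+r+1}{\alpha},\qquad c=\frac{\nu+r}{\alpha}=\mu+1+\frac{r-1}{\alpha}.
\end{equation}

The earlier work on this expansion is as follows:
\begin{enumerate}
\item Kaneko \cite{kaneko} derives a system of $r$ differential equations for $F$. He and Yan \cite{yan} identify its solution through generalized binomial coefficients and an operator that lowers the degree. The resulting recursion is under-determined, so uniqueness needs a separate argument (see \cite[Section 1.5.2]{chen}).
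\item One can instead combine the dual Cauchy identity with Kadell's integral \cite{kadell} and the values of Jack polynomials at $(1,\ldots,1)$; see \cite[Chapters 12 and 13]{forrester} for these tools.
\item Chen and Sahi \cite[Theorem C]{chen} characterize all Jack hypergeometric series with generic parameters by an operator that raises the degree, which makes uniqueness easy. They pair it with a diagonal operator, built in general from the Debiard--Sekiguchi operators by a generating function.
\end{enumerate}
Step 1 below is Kaneko's integration by parts. We add his equations with weights $t_k$, and this produces exactly the Chen--Sahi equation. In Step 2 we solve it with their commutators. The one identity needed for the diagonal operator comes from Macdonald's device of acting on an exponential \cite{machyper}.

We write $\partial_k=\partial/\partial t_k$, $e_1=t_1+\cdots+t_r$ and
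\begin{equation}\label{ops}
E_d=\sum_kt_k^d\,\partial_k,\qquad
D_d=\sum_kt_k^d\,\partial_k^2+\frac2\alpha\sum_{k\neq l}\frac{t_k^{d-1}t_l}{t_k-t_l}\,\partial_k ,
\end{equation}
where the last sum runs over ordered pairs.

\paragraph{Step 1: a differential equation.}
It is enough to work with distinct $t_k>1$. Put $u_{ik}=1/(t_k-x_i)$, so that
\begin{equation}\label{dPhi}
\partial_k\Phi=\Phi\sum_iu_{ik},\qquad\partial_k^2\Phi=2\Phi\sum_{i<j}u_{ik}u_{jk}.
\end{equation}
Let $\sigma(x)=x(1-x)$ and $\tau(x)=\nu+1-(\nu+2)x$, so that $(\sigma x^\nu)'=\tau x^\nu$. Fix $k$. The polynomial $\sigma(x_i)u_{ik}\Phi w$ vanishes at $x_i=0$ and $x_i=1$, so its derivative in $x_i$ has integral zero. Summing over $i$,
\begin{equation}\label{parts}
0=\int_{[0,1]^n}w\Phi\bigg[\sum_i\tau(x_i)u_{ik}
+2\alpha\sum_{i<j}\frac{\sigma(x_i)u_{ik}-\sigma(x_j)u_{jk}}{x_i-x_j}
-\sum_{l:\,l\neq k}\sum_i\sigma(x_i)u_{ik}u_{il}\bigg]dx .
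\end{equation}
Division by $t_k-x_i$ gives
\[
\tau(x_i)u_{ik}=\tau(t_k)u_{ik}+\nu+2,\qquad\sigma(x_i)u_{ik}=\sigma(t_k)u_{ik}+x_i+t_k-1 .
\]
The divided differences of the second identity, in $x$ and in $t$, are
\[
\frac{\sigma(x_i)u_{ik}-\sigma(x_j)u_{jk}}{x_i-x_j}=\sigma(t_k)u_{ik}u_{jk}+1,\qquad
-\sigma(x_i)u_{ik}u_{il}=\frac{\sigma(t_k)u_{ik}-\sigma(t_l)u_{il}}{t_k-t_l}+1 .
\]
Insert these in \eqref{parts}. The constants add up to $n(\nu+2)+\alpha n(n-1)+n(r-1)=-\alpha ab$, and \eqref{dPhi} turns the other terms into derivatives:
\begin{equation}\label{system}
\bigg[\alpha\,\sigma(t_k)\partial_k^2+\tau(t_k)\partial_k+\sum_{l:\,l\neq k}\frac{\sigma(t_k)\partial_k-\sigma(t_l)\partial_l}{t_k-t_l}-\alpha ab\bigg]F=0 .
\end{equation}
Multiply by $t_k$ and sum over $k$. In the double sum, the coefficient of $\sigma(t_k)\partial_k$ is
\[
\sum_{l:\,l\neq k}\frac{t_k+t_l}{t_k-t_l}=r-1+2\sum_{l:\,l\neq k}\frac{t_l}{t_k-t_l}.
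\]
Also $t\,\tau(t)+(r-1)\sigma(t)=\alpha\,[\,ct-(a+b+1)t^2\,]$. Dividing by $\alpha$, we obtain
\begin{equation}\label{gauss}
(D_2+cE_1)F=\big(D_3+(a+b+1)E_2+ab\,e_1\big)F .
\end{equation}

\paragraph{Step 2: its solution.}
For an operator $T$ put $\delta T=\frac12(D_2T-TD_2)$, and regard $e_1$ as a multiplication operator. Then
\begin{equation}\label{comm}
\delta e_1=E_2,\qquad\delta E_2=D_3+E_2 .
\end{equation}
To check this, let $h_{kl}=t_kt_l/(t_k-t_l)$. The first identity holds because $\sum_{k\neq l}h_{kl}=0$. For the second, $[t^2\partial^2,t^2\partial]=2t^3\partial^2+2t^2\partial$ in one variable. Moreover $E_2$ kills $1/h_{kl}=1/t_l-1/t_k$, so $[h_{kl}\partial_k,E_2]=2t_kh_{kl}\partial_k$. By \eqref{comm}, the operator on the right of \eqref{gauss} is $(\delta+a)(\delta+b)e_1$.

We now use the basis $B_\kappa=C_\kappa^{(\alpha)}/|\kappa|!$ of Jack polynomials and its properties (J1)--(J3), stated in the Appendix. By (J3), the matrix entry $\psi_{\kappa\eta}$ of $e_1$ vanishes unless $\kappa$ is $\eta$ with one box added. Let $\gamma_{\kappa\eta}$ be the content of that box. By (J1), $\delta$ multiplies the $(\kappa,\eta)$ entry by $\gamma_{\kappa\eta}$, and $D_2+cE_1$ is diagonal, with eigenvalues
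\begin{equation}\label{eps}
\varepsilon_\kappa=\sum_{i=1}^r\kappa_i\Big(\kappa_i-1+c-\frac{2(i-1)}{\alpha}\Big)
=\sum_{i=1}^r\kappa_i(\kappa_i+\mu)+\frac1\alpha\sum_{1\leq i<j\leq r}(\kappa_i-\kappa_j).
\end{equation}
So a formal series $\sum_\kappa f_\kappa B_\kappa$ solves \eqref{gauss} if and only if
\begin{equation}\label{rec}
\varepsilon_\kappa f_\kappa=\sum_\eta\psi_{\kappa\eta}\,(a+\gamma_{\kappa\eta})(b+\gamma_{\kappa\eta})\,f_\eta\qquad\text{for all }\kappa,
\end{equation}
where $\eta$ runs over the partitions obtained by removing a box from $\kappa$. By \eqref{eps}, $\varepsilon_\kappa>0$ when $\kappa$ is not empty. Hence a solution is determined by its constant term.

Next, $(D_2+cE_1)\exp(e_1)=(E_2+c\,e_1)\exp(e_1)$, since both sides equal $(\sum_kt_k^2+c\,e_1)\exp(e_1)$. The operator on the right is $(\delta+c)e_1$. Taking the coefficient of $B_\kappa$ with the help of (J2),
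\begin{equation}\label{key}
\varepsilon_\kappa=\sum_\eta\psi_{\kappa\eta}\,(c+\gamma_{\kappa\eta}).
\end{equation}
Let $f_\kappa=(a)_\kappa(b)_\kappa/(c)_\kappa$. The denominator is positive because $c>(r-1)/\alpha$. For each $\eta$ in \eqref{rec} we have $(a+\gamma_{\kappa\eta})(b+\gamma_{\kappa\eta})f_\eta=(c+\gamma_{\kappa\eta})f_\kappa$, so \eqref{rec} is just \eqref{key} multiplied by $f_\kappa$. The hypergeometric series therefore solves \eqref{gauss}, and by uniqueness
\begin{equation}\label{kaneko}
F(t)=F(0)\;{}_2F_1^{(\alpha)}(a,b;c;t).
\end{equation}

Finally, \eqref{F} gives $F(0)=Z_{N-q}(\nu+\beta q)$. Since $\beta$ is even, \eqref{corr} reads
\[
\rho_\beta^{(q)}(\lambda_1,\ldots,\lambda_q)=\frac{N!}{(N-q)!\,Z_N(\nu)}\,\Delta(\lambda_1,\ldots,\lambda_q)^\beta\,\Big(\prod_{i=1}^q\lambda_i^\nu\Big)\,F(\mathbf X).
\]
The parameters \eqref{abc} are $a=q-N$, $b=\mu+N+q$ and $c=\mu+2q+1-2/\beta$. This proves \eqref{hyper}.\hfill$\square$

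\medskip
As a check, take $N_1=N_2=2$, $\beta=2$ and $q=1$. Then $Z_1(2)=1/3$, $Z_2(0)=1/6$ and ${}_2F_1^{(1)}(-1,3;2;\lambda\mathbf 1_2)=1-3\lambda+3\lambda^2$. So \eqref{hyper} gives $\rho_2(\lambda)=4-12\lambda+12\lambda^2$, which equals the value $1+3(1-2\lambda)^2$ given by \eqref{density}.

\section{Conclusions}

For $\beta=2$, the moment formula of \cite{vivo} follows in its whole range $m>-|N_1-N_2|-1$ from two facts: interpolation at $N$ points reproduces polynomials of degree less than $N$, and a rational function is fixed up to a constant by its zeros and poles. The same argument gives the density and the single sum \eqref{single}. For even $\beta$, the hypergeometric form of every correlation function follows from the one equation \eqref{gauss}. Its recursion is solved term by term, and the coefficients $\psi_{\kappa\eta}$ never have to be computed.

\appendix
\section{Jack polynomials and the hypergeometric series}

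Fix $\alpha>0$ and variables $t_1,\ldots,t_r$. All partitions $\kappa=(\kappa_1\geq\cdots\geq\kappa_r\geq0)$ have at most $r$ parts, and $|\kappa|=\sum_i\kappa_i$. The boxes of $\kappa$ are the pairs $(i,j)$ with $1\leq j\leq\kappa_i$. The content of a box and the generalized Pochhammer symbol are
\[
\gamma(i,j)=j-1-\frac{i-1}{\alpha},\qquad(z)_\kappa=\prod_{(i,j)\in\kappa}\big(z+\gamma(i,j)\big).
\]
The Jack polynomials $C_\kappa^{(\alpha)}(t)$ are homogeneous of degree $|\kappa|$ and form a basis of the symmetric polynomials. With $B_\kappa=C_\kappa^{(\alpha)}/|\kappa|!$, the hypergeometric function of a matrix with eigenvalues $t_1,\ldots,t_r$ is
\begin{equation}
{}_2F_1^{(\alpha)}(a,b;c;t)=\sum_\kappa\frac{(a)_\kappa(b)_\kappa}{(c)_\kappa}\,B_\kappa(t).
\end{equation}
The sum is finite when $a$ is a non-positive integer. Section~\ref{sec:hyper} uses the following standard properties (\cite{stanley}; \cite[Chapter VI]{macbook}):
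\begin{itemize}
\item[(J1)] $D_2B_\kappa=2\big(\sum_{(i,j)\in\kappa}\gamma(i,j)\big)B_\kappa$, with $D_2$ as in \eqref{ops}.
\item[(J2)] $\sum_{|\kappa|=k}C_\kappa^{(\alpha)}=e_1^k$ for all $k\geq0$, that is, $\sum_\kappa B_\kappa=\exp(e_1)$.
\item[(J3)] $e_1B_\eta=\sum_\kappa\psi_{\kappa\eta}B_\kappa$ for some numbers $\psi_{\kappa\eta}$, where $\kappa$ runs over the partitions obtained by adding one box to $\eta$.
\end{itemize}
The first two are the eigenvalue equation and the normalization in the usual definition of $C_\kappa^{(\alpha)}$. The third says only which terms occur in the Pieri rule.

The two normalization constants in \eqref{hyper} appear in \cite{vivo} as products of gamma functions. That form is Selberg's formula \cite{warnaar},
\[
Z_n(z)=\prod_{j=0}^{n-1}\frac{\Gamma(z+1+j\alpha)\,\Gamma(1+j\alpha)\,\Gamma(1+(j+1)\alpha)}{\Gamma(z+2+(n+j-1)\alpha)\,\Gamma(1+\alpha)},\qquad\alpha=\frac\beta2,\quad z>-1 .
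\]
It serves only to write out the normalization of the jpd and is not used in either proof.

\end{document}
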